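# A Short Proof of the Margin Bound for Regularized Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Gradient Boosting rests on a margin bound that charges each tree in an ensemble according to its weight, its size and the norm of its leaf values. The existing proof combines a VC-dimension bound for trees with the learning guarantee for deep boosting, which itself requires a random approximation of the ensemble and a union bound over its possible compositions. We give a direct proof that needs none of these. We subtract the complexity term before taking the supremum over ensembles. After symmetrization, the resulting expression is additive over the trees, and counting the partitions of the sample completes the argument. The only non-elementary result used without proof is McDiarmid's inequality. The bound we obtain is also stronger: its leading constant is halved, it does not depend on the number of base families, and it holds for all margins at once.

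## 1 Introduction

Margin theory explains why a combination of many predictors can generalize about as well as a single one. The first guarantees of this kind replaced the ensemble with a small random sample of its members [Schapire et al., 1998]. Koltchinskii and Panchenko [2002] later showed that symmetrization and contraction make this sampling unnecessary. For a single base class of finite VC-dimension and zero empirical margin loss, sharper rates are now available [Høgsgaard, 2026].

These bounds charge every member of the ensemble the complexity of the whole base class. Cortes et al. [2014] refined them so that each member pays only for its own sub-family, in proportion to its weight. Cortes, Mohri and Storcheus [2019] combined that result with a Rademacher complexity bound for regularized regression trees to obtain their main theorem, on which their RGB algorithm is based.

Most of the work behind that theorem is in the result of Cortes et al. [2014], whose proof returns to sampling. It draws $N$ members of the ensemble, applies a Rademacher bound for each way of distributing them among the sub-families, and takes a union bound. It then transfers the true and empirical margin losses back to the ensemble with Hoeffding's inequality, and finally tunes $N$. We know of no shorter published route to the theorem.

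We show that one application of concentration, symmetrization and contraction is enough, provided that the complexity term is kept inside the supremum. The earlier proof already uses these three tools within its Rademacher bounds, and we remove the steps built around them. We also replace the VC-dimension bound for trees and Sauer's lemma with a short count.

The ingredients have precedents. The outline is that of Koltchinskii and Panchenko [2002]. The contraction principle is due to Ledoux and Talagrand [1991], and its proof by Meir and Zhang [2003] allows an arbitrary additive term in the supremum. Our Lemma 3 merges that proof with symmetrization. Subtracting a hypothesis-dependent rate inside a Rademacher supremum is the *offset* method used in online learning by Foster et al. [2015]; see also Liang et al. [2015]. Trees have been analyzed by counting the partitions they induce, for example by Scornet et al. [2015] and Leboeuf et al. [2020]. Our contribution is to observe that the RGB penalty, being additive and homogeneous, is an offset that reduces the whole theorem to one estimate on individual trees.

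Section 2 fixes the notation. Section 3 states the guarantees and compares them with the original ones. Section 4 presents the two lemmas behind the argument, and the Appendix contains all the proofs.

## 2 Regularized Tree Ensembles

### 2.1 Learning Scenario

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ and let $S=((x_1,y_1),\dots,(x_m,y_m))\sim\mathcal D^m$, with $m,d\ge1$. For $f\colon\mathbb R^d\to\mathbb R$ and $\rho>0$, write

$$R(f)=\mathbb P_{(x,y)\sim\mathcal D}[yf(x)\le0],\qquad \widehat R_{S,\rho}(f)=\frac1m\sum_{i=1}^m\mathbb I\{y_if(x_i)\le\rho\}.$$

Throughout, $\boldsymbol\sigma$ is uniform on $\{-1,1\}^m$ and independent of the sample, and $\log$ is the natural logarithm. The empirical Rademacher complexity of a family $\mathcal H$ is

$$\widehat{\mathfrak R}_S(\mathcal H)=\frac1m\,\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(x_i).$$

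The factor $1/m$ is omitted from the definition in Cortes et al. [2019], but is present in their proof.

### 2.2 Trees and Their Penalty

A *tree* routes $x$ through binary tests of the form $[x]_j\le\theta$ and outputs the real value stored at the leaf it reaches. Let $\mathbf w$ be its vector of leaf values. For $q\ge1$, the family $\mathcal H_{n,\lambda,q}$ consists of the trees with at most $n$ internal nodes and $\|\mathbf w\|_q\le\lambda$. For $n\ge0$, set

$$r_n=\sqrt{\frac{(4n+2)\log_2(d+2)\log(m+1)}{m}}.$$

The *penalty* of a tree $h$ with exactly $n$ internal nodes is $\Omega(h)=\|\mathbf w\|_\infty r_n$. A real multiple of a tree is again a tree. Since $\|\mathbf w\|_\infty\le\|\mathbf w\|_q$ and $r_n$ increases with $n$,

$$\Omega(\alpha h)\le|\alpha|\,\lambda\, r_n\qquad\text{for all }h\in\mathcal H_{n,\lambda,q},\ \alpha\in\mathbb R.\tag{1}$$

Mixture weights and the margin can thus be absorbed into the leaves. Accordingly, an *ensemble* is a finite list of trees $g=(g_1,\dots,g_T)$, with value $g(x)=\sum_tg_t(x)$ and penalty $\Omega(g)=\sum_t\Omega(g_t)$.

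## 3 Learning Guarantees

We number the two theorems as in Cortes et al. [2019]. The first is their bound for a single family.

**Theorem 1.** *Every sample $S$ of size $m$ satisfies $\widehat{\mathfrak R}_S(\mathcal H_{n,\lambda,q})\le\lambda r_n$.*

Appendix A.1 derives it from a count of partitions, which we then reuse for the main result.

**Theorem 2.** *Let $\mathcal H_k=\mathcal H_{n_k,\lambda_k,q_k}$ for $k=1,\dots,K$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $\rho>0$ and every $f=\sum_{t=1}^T\alpha_th_t$ with $T\ge1$, $\alpha_t\in\mathbb R$ and $h_t\in\mathcal H_{I_t}$ satisfy*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac2\rho\sum_{t=1}^T|\alpha_t|\,\lambda_{I_t}\sqrt{\frac{(4n_{I_t}+2)\log_2(d+2)\log(m+1)}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}}.$$

The proof is in Appendix A.2. The original theorem fixes $\rho$ in advance, takes $\boldsymbol\alpha$ in the simplex, and has $4/\rho$ in place of $2/\rho$. Its last term $C(m,K)$ is stated in $O$-notation and abbreviates the following remainder from Cortes et al. [2014], where $K\ge2$ and $\rho^2m\ge\log K$:

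$$\frac2\rho\sqrt{\frac{\log K}{m}}+\sqrt{\left\lceil\frac4{\rho^2}\log\frac{\rho^2m}{\log K}\right\rceil\frac{\log K}{m}+\frac{\log(2/\delta)}{2m}}.$$

This is at least $\sqrt{\log(2/\delta)/(2m)}$. Theorem 2 therefore implies the original bound term by term, in both its explicit and its asymptotic form, with no restriction on $n_k$, $\lambda_k$ or $q_k$.

## 4 Method

Instead of bounding the largest deviation within each of many classes, we bound a single random variable: the largest amount by which the deviation of an ensemble exceeds twice its penalty. Two lemmas control its expectation.

### 4.1 Removing the Loss Function

The first lemma replaces a Lipschitz loss with a linear one and leaves the offset unchanged.

**Lemma 3.** *Let $z,z_1,\dots,z_m$ be i.i.d. and independent of $\boldsymbol\sigma$. Let $\mathcal G$ be a nonempty, countable, indexed family of uniformly bounded measurable functions, let $u\colon\mathcal G\to\mathbb R$ be bounded, and let $\Phi\colon\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*

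$$\mathbb E\sup_{g\in\mathcal G}\Big[u(g)+\sum_{i=1}^m\big(\mathbb E\,\Phi(g(z))-\Phi(g(z_i))\big)\Big]\le\mathbb E\sup_{g\in\mathcal G}\Big[u(g)+2\sum_{i=1}^m\sigma_ig(z_i)\Big].$$

### 4.2 Correlation with Random Signs

When $u$ is a multiple of $\Omega$, the bracket on the right is a sum over the trees of $g$. It then suffices to compare each tree with its own penalty.

**Lemma 4.** *For any $x_1,\dots,x_m\in\mathbb R^d$, there is a function $W(\boldsymbol\sigma)\ge0$ with $\mathbb E\,W\le\frac1{6m}$ such that, for every $\boldsymbol\sigma$ and every ensemble $g$,*

$$\frac1m\sum_{i=1}^m\sigma_ig(x_i)-\Omega(g)\le W(\boldsymbol\sigma)\,\Omega(g).$$

The same $W$ serves trees of all sizes and scales, which is why neither $K$ nor $\rho$ calls for a union bound.

## 5 Conclusion

We proved the margin bound for Regularized Gradient Boosting from a count of partitions, a one-coordinate comparison and a single use of McDiarmid's inequality. The sampling step of the earlier proof turns out to be unnecessary. Removing it also removes a factor of two and all the terms involving $\log K$. The resulting guarantee allows arbitrary real weights, so it applies directly to the unnormalized ensembles over which the RGB objective is minimized.

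## References

- C. Cortes, M. Mohri and D. Storcheus. Regularized gradient boosting. *NeurIPS*, 2019.
- C. Cortes, M. Mohri and U. Syed. Deep boosting. *ICML*, 2014.
- D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NIPS*, 2015.
- M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.
- J.-S. Leboeuf, F. LeBlanc and M. Marchand. Decision trees as partitioning machines to characterize their generalization properties. *NeurIPS*, 2020.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 2000.
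- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
- R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.
- E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43, 2015.

## A Appendix

### A.1 Proof of Theorem 1

Fix $x_1,\dots,x_m$. The leaves of a tree partition the indices $\{1,\dots,m\}$ into nonempty cells. This partition is built from a single cell by applying the tests in turn, parents before children.

Every test that changes the partition acts as a *move* $(i,j)$: split the cell containing $i$ according to $[x]_j\le[x_i]_j$. Indeed, take $j$ to be the tested coordinate, and $i$ to maximize $[x_i]_j$ among the indices sent left. There is also a move that changes nothing, with $j=1$ and $i$ maximizing $[x_i]_1$ over the whole sample. Hence every tree with at most $n$ internal nodes has its partition described by exactly $n$ moves. There are thus at most $(md)^n$ such partitions, each with at most $n+1$ cells.

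Let $V_n$ be the set of vectors in $\{-1,1\}^m$ that are constant on the cells of one of these partitions, so that $|V_n|\le2(2md)^n$. For a tree $h$ with at most $n$ internal nodes, we choose the best sign on each cell, as in Cortes et al. [2019]:

$$\sum_{i=1}^m\sigma_ih(x_i)\le\|\mathbf w\|_\infty\sum_{\text{cells }C}\Big|\sum_{i\in C}\sigma_i\Big|\le\|\mathbf w\|_\infty\max_{\mathbf v\in V_n}\boldsymbol\sigma\cdot\mathbf v.\tag{2}$$

Put $A=(m+1)^{\log_2(d+2)}$, so that $e^{mr_n^2/2}=A^{2n+1}$. As a function of $m$, the quantity $A$ is convex, with values $1$ at $m=0$ and $d+2$ at $m=1$. For $m\ge1$, this gives

$$A\ge1+m(d+1),\qquad\text{and so}\qquad A^2\ge(md+2)^2\ge8md.\tag{3}$$

For any sign vector $\mathbf v$, we have $\mathbb E\,e^{r\boldsymbol\sigma\cdot\mathbf v}=(\cosh r)^m\le e^{mr^2/2}$. Therefore

$$\mathbb E\sum_{\mathbf v\in V_n}e^{r_n\boldsymbol\sigma\cdot\mathbf v-mr_n^2}\le\frac{2(2md)^n}{A^{2n+1}}\le\frac2A\,4^{-n}.\tag{4}$$

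The right side is less than $1$. As in Massart [2000], Jensen's inequality now yields $r_n\,\mathbb E\max_{\mathbf v\in V_n}\boldsymbol\sigma\cdot\mathbf v-mr_n^2\le0$. Together with (2) and $\|\mathbf w\|_\infty\le\lambda$, this proves the theorem. $\square$

### A.2 Proof of Theorem 2

We use the inequality of McDiarmid [1989] in the following form. If a measurable function $\Psi$ of $m$ independent variables changes by at most $1/m$ when any one of them is changed, then $\mathbb P[\Psi>\mathbb E\Psi+s]\le e^{-2ms^2}$ for all $s\ge0$.

Let $\varepsilon=\sqrt{\log(2/\delta)/(2m)}$, which exceeds $\frac1{6m}$. We may assume that $\varepsilon\le1$, since otherwise the bound is trivial. The function $\Phi(s)=\min\{1,\max\{0,1-s\}\}$ is 1-Lipschitz and satisfies $\mathbb I\{s\le0\}\le\Phi(s)\le\mathbb I\{s\le1\}$. Define

$$\Psi(S)=\sup_{g:\ \Omega(g)\le1/2}\Big[\mathbb E\,\Phi(yg(x))-\frac1m\sum_{i=1}^m\Phi(y_ig(x_i))-2\Omega(g)\Big].$$

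The ensembles in this supremum satisfy $|g|\le1/(2r_0)$. The supremum is unchanged if restricted to the countably many with rational parameters: approximate thresholds from above, approximate leaf values by rationals of no larger magnitude, and use bounded convergence.

Apply Lemma 3 to the functions $(x,y)\mapsto yg(x)$ with $u(g)=-2m\Omega(g)$. Given $S$, the signs $\sigma_iy_i$ are again independent and uniform. Lemma 4 and $2\Omega(g)\le1$ then give

$$\mathbb E\,\Psi\le2\,\mathbb E\sup_{g:\ \Omega(g)\le1/2}\Big[\frac1m\sum_{i=1}^m\sigma_iy_ig(x_i)-\Omega(g)\Big]\le\mathbb E\,W\le\frac1{6m}.$$

Since $\Phi$ takes values in $[0,1]$ and $\Omega$ does not depend on the sample points, changing one point changes $\Psi$ by at most $1/m$. Thus

$$\mathbb P[\Psi>\varepsilon]\le e^{-2m(\varepsilon-\frac1{6m})^2}\le e^{-2m\varepsilon^2+2/3}=\tfrac12e^{2/3}\delta<\delta.$$

On the event $\Psi\le\varepsilon$, every ensemble $g$ satisfies

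$$R(g)\le\widehat R_{S,1}(g)+2\Omega(g)+\varepsilon.$$

For $\Omega(g)\le1/2$ this follows from the definition of $\Psi$ and the two bounds on $\Phi$. For $\Omega(g)>1/2$ the right side exceeds $1$.

Finally, take $g=(\alpha_1h_1/\rho,\dots,\alpha_Th_T/\rho)$. Then $R(g)=R(f)$ and $\widehat R_{S,1}(g)=\widehat R_{S,\rho}(f)$, while (1) gives $\Omega(g)\le\frac1\rho\sum_t|\alpha_t|\lambda_{I_t}r_{n_{I_t}}$. $\square$

### A.3 Proof of Lemma 3

It suffices to treat $m=1$. The general case follows by replacing the summands one at a time, conditioning on the other coordinates and absorbing their summands into $u$.

Let $z'$ be an independent copy of $z$, and put $\Delta_g=\Phi(g(z'))-\Phi(g(z))$. By Jensen's inequality, the left side of the lemma is at most $L=\mathbb E\sup_g[u(g)+\Delta_g]$. Exchanging $z$ and $z'$ shows that also $L=\mathbb E\sup_h[u(h)-\Delta_h]$. Adding the two expressions, with $g$ and $h$ ranging over $\mathcal G$,

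$$\begin{aligned}
2L&=\mathbb E\sup_{g,h}\big[u(g)+u(h)+\Delta_g-\Delta_h\big]\\
&\le\mathbb E\sup_{g,h}\big[u(g)+u(h)+|g(z)-h(z)|+|g(z')-h(z')|\big]\\
&\le\mathbb E\sup_{g,h}\big[u(g)+u(h)+2|g(z)-h(z)|\big]\\
&=\mathbb E\sup_g\big[u(g)+2g(z)\big]+\mathbb E\sup_h\big[u(h)-2h(z)\big].
\end{aligned}$$

The second line uses the Lipschitz property. The third holds because the bracket in the second line is the average of the bracket in the third, evaluated at $z$ and at $z'$. In the fourth, the symmetry between $g$ and $h$ allows us to drop the absolute value. The last line equals $2\,\mathbb E\sup_g[u(g)+2\sigma_1g(z)]$. $\square$

### A.4 Proof of Lemma 4

With $V_n$ and $A$ as in Appendix A.1, define

$$W(\boldsymbol\sigma)=\sum_{n\ge0}\frac1{e\,mr_n^2}\sum_{\mathbf v\in V_n}e^{r_n\boldsymbol\sigma\cdot\mathbf v-mr_n^2}.$$

Since $s\le e^{s-1}$ for all real $s$, each $\mathbf v\in V_n$ satisfies $r_n\boldsymbol\sigma\cdot\mathbf v-mr_n^2\le mr_n^2W$, that is, $\frac1m\boldsymbol\sigma\cdot\mathbf v\le(1+W)r_n$. By (2), every tree $h$ then satisfies

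$$\frac1m\sum_{i=1}^m\sigma_ih(x_i)\le(1+W)\,\Omega(h).$$

Summing over the trees of $g$ gives the inequality of the lemma.

It remains to bound $\mathbb E\,W$. By (3), $A\log A\ge(2m+1)\log(2m+1)\ge3m$, where we use $\log3>1$ for $m=1$ and $\log5>3/2$ for $m\ge2$. Since $mr_n^2\ge2\log A$, the estimate (4) gives

$$\mathbb E\,W\le\frac1{2e\log A}\cdot\frac2A\sum_{n\ge0}4^{-n}=\frac4{3eA\log A}\le\frac4{9em}<\frac1{6m}.\qquad\square$$
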